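# The Effective Number of Components of a multi-mixed Fractional Ornstein–Uhlenbeck Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many components a finitely mixed fractional Ornstein–Uhlenbeck process needs in order to be indistinguishable, from $N$ observations, from an infinitely mixed one whose Hurst indices fill an interval. The total variation distance falls from $1$ to $0$ at $\kappa\log N$ components, with $\kappa$ given by elliptic integrals. For observations on $[0,1]$ and a Hurst interval of length at least $1/4$, we have $\kappa=1/(4\pi)$. We construct a moment estimator that selects this number of components. Its fitted Hurst indices follow an explicit law that depends on neither the true weights nor the drift.

## 1. Introduction and Preliminaries

Uhlenbeck and Ornstein [15] described the velocity of a suspended particle by what is now written as
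$$dU_t=-\lambda U_t\,dt+dZ_t,$$
with $Z$ a Brownian motion. Cheridito, Kawaguchi and Maejima [5] studied the stationary solution when $Z$ is a fractional Brownian motion $B^H$. Maleki Almani and Sottinen [10] took an infinite sum $Z=\sum_i\sigma_iB^{H_i}$ of independent terms, and called the solution the multi-mixed fractional Ornstein–Uhlenbeck (mmfOU) process.

In [11] they replace this process by one with $n$ components, and estimate its $2n+1$ parameters by the generalized method of moments (GMM) of Barboza and Viens [4]. Their theory has a fixed time step, and their simulations are on $[0,1]$. The number $n$ is fixed in advance, as it is in the work on related mixtures in [1, 6, 12].

Suppose that the data do come from the infinite mixture. *How large must $n$ be, and where do the fitted Hurst indices then lie?* We prove that $n\sim\kappa\log N$ components are sufficient and, under a thickness condition on the mixture, necessary. At that size, every adequate model has the same limiting distribution of Hurst indices.

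The closest statistical result that we know is due to Polyanskiy and Wu [13]. They found that order $\log N$ components are needed for subgaussian location mixtures of normal laws, without a sharp constant. For two fractional Brownian motions on $[0,1]$, van Zanten [16] showed that the smoother one changes the equivalence class exactly when the indices differ by at most $1/4$. This number reappears below.

Our order selector follows Donoho's idea of one-sided inference [7]. Our use of Gaussian quadrature, Blaschke products and Green potentials comes from the rational approximation of Markov functions, see Gonchar [8] and Baratchart, Stahl and Wielonsky [3]. For a fixed step, our limit law is the classical condenser measure of that theory. The main work is to connect it with a sampled process whose spectrum is aliased and whose drift may be fitted wrongly.

We encode the mixture by its *Hurst measure* $\mu=\sum_i\sigma_i^2\delta_{H_i}$, and allow any finite nonzero measure with compact support in $(0,1)$. For $\theta=(\lambda,\mu)$, the process $U$ is centered, stationary and Gaussian, with spectral density
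$$f_\theta(x)=\int c_H\frac{|x|^{1-2H}}{x^2+\lambda^2}\,\mu(dH),\qquad c_H=\frac{\sin(\pi H)\Gamma(1+2H)}{2\pi}.$$
Put $g_\mu(t)=\int|t|^{2H}\mu(dH)$. For $t\ge0$, the autocovariance formula of [10, 11] can be written as
$$\rho_\theta(t)=\frac\lambda4\int_{\mathbb R}e^{-\lambda|t-r|}g_\mu(r)\,dr-\frac12g_\mu(t),\tag{1}$$
or as
$$\rho_\theta(t)=\rho_\theta(0)\cosh\lambda t-\frac12g_\mu(t)-\frac\lambda2\int_0^t\sinh(\lambda(t-r))g_\mu(r)\,dr.\tag{2}$$
For $t>0$ and all $r\ge0$ we have
$$\lambda^2\rho_\theta-\rho_\theta''=\tfrac12g_\mu'',\qquad |t^r\rho_\theta^{(r)}(t)|\le C_r\rho_\theta(0).\tag{3}$$
The equation follows from (1). For the bound, differentiate $\rho_\theta(t)=t^{-1}\int e^{iy}f_\theta(y/t)\,dy$ and use $|x^rf_\theta^{(r)}|\le C_rf_\theta$.

We observe $X_j=U_{j\alpha}$ for $0\le j\le N$, with law $P_\theta$, and write $L=\log N$. The spectral density of $X$ on $[-\pi,\pi]$ is
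$$\bar f_\theta(x)=\sum_{p\in\mathbb Z}\int c_H\alpha^{2H}\frac{|x+2\pi p|^{1-2H}}{(x+2\pi p)^2+\lambda^2\alpha^2}\,\mu(dH).\tag{4}$$

From now on the true parameter $\theta_0=(\lambda,\mu)$ is fixed, and $H_{\inf}<H_{\sup}$ are the extreme points of the support of $\mu$. We treat both designs of [11], with the following notation.

| Design | $\alpha$ | $h$ | $s$ | $q(a)$ |
|---|---|---|---|---|
| (F) fixed step | $1$ | $\max(H_{\sup},1/2)$ | $2h-1$ | $1/2$ |
| (I) infill | $1/N$ | $H_{\inf}$ | $2h+1$ | $a$ |

Any other fixed step reduces to (F) on replacing $\lambda$ by $\alpha\lambda$ and $\mu$ by $\alpha^{2H}\mu$. We use the coordinate
$$a=a(H)=\tfrac12+2(h-H),$$
and identify functions and measures in $H$ with their counterparts in $a$. Put
$$p_i=2H(2H-1)\cdots(2H-i+1),\qquad b(t)=\alpha^{2h}N^{-1/2}t^{s-1/2},\qquad \omega(x)=\frac{\alpha^{2h}}{(|x|+1/N)^{s}}.$$
Note that $0\le s<3$. From (4) we get
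$$\bar f_{\theta_0}\le C\omega\ \text{ for }\tfrac1N\le|x|\le\pi,\qquad \bar f_{\theta_0}\ge N^{-o(1)}\omega\ \text{ for }\tfrac1{NL}\le|x|\le\pi.\tag{5}$$
For the lower bound, keep the term $p=0$ and the mass of $\mu$ in an arbitrarily small neighbourhood of $h$. In design (F) with $H_{\sup}\le1/2$, keep the term $p=1$ instead.

Constants $c,C>0$ do not depend on $N$ and may change from line to line. All estimates are for large $N$.

The paper is organized as follows. Section 2 defines the estimator, and Section 3 the constant $\kappa$ and the limit law. Section 4 proves that $(\kappa+\varepsilon)L$ components suffice. Section 5 proves the converse and the limit theorem. Section 6 gives numerical values.

## 2. Order Selection by the Generalized Method of Moments

Let $\Theta$ consist of the pairs $(\lambda',\nu)$ with
$$\lambda'\in[1/R,R],\qquad \operatorname{supp}\nu\subset[1/R,1-1/R],\qquad 0<\|\nu\|\le R.$$
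Here $R$ is any constant so large that $(\lambda,2\mu)\in\Theta$. Let $\Theta_n$ be the subset on which $\nu$ has at most $n$ atoms.

We use the second order filters
$$\varphi_m(j)=\sum_{i=0}^{m-1}(X_{j+i}-2X_{j+m+i}+X_{j+2m+i}).$$
For $1\le m\le N/L^5$, $0\le l\le N/2$ and $N'=\lfloor N/4\rfloor$, define
$$V_{m,l}(\theta)=\mathbb E_\theta[\varphi_m(0)\varphi_m(l)],\qquad \hat V_{m,l}=\frac1{N'}\sum_{j=0}^{N'-1}\varphi_m(j)\varphi_m(j+l),$$
$$\hat Q_N(\theta)=\max_{m,l}\sqrt{\frac Nm}\,\frac{|\hat V_{m,l}-V_{m,l}(\theta)|}{V_{m,0}(\theta)}.$$

**Definition 1.** A parameter $\theta$ *fits* if $\hat Q_N(\theta)\le L^2$. The selected order $\hat n$ is the least $n$ for which some element of $\Theta_n$ fits, with $\hat n=\infty$ if there is none. The estimator $\hat\theta_N$ is any such element, and $\hat H_1,\dots,\hat H_{\hat n}$ are its Hurst indices.

**Lemma 1.** *Uniformly in $\theta$ and $m$,*
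$$c\,m\bar f_\theta(1/m)\le V_{m,0}(\theta)\le CL\,m\bar f_\theta(1/m).\tag{6}$$
*Moreover, $\inf_\theta P_\theta(\theta\text{ fits})\to1$.*

*Proof.* The derivative of $\log\big(y^{1-2H}/(y^2+\lambda^2\alpha^2)\big)$ with respect to $\log y$ lies in $[-3,1]$. So (4) gives
$$\bar f_\theta(x)\le8\max\{(y/x)^3,x/y\}\,\bar f_\theta(y),\qquad x,y\in(0,\pi].$$
The squared gain of the filter is $\psi_m(x)=|1-e^{imx}|^6/|1-e^{ix}|^2$. It is at most $Cm^2\min\{(mx)^4,(mx)^{-2}\}$, and it is at least $cm^2$ on $[1/m,2/m]$. In particular
$$\psi_m(x)\bar f_\theta(x)\le Cm^2\bar f_\theta(1/m)\min\{mx,(mx)^{-1}\}.$$
Integration gives (6). By the formulas of Wick and Parseval,
$$\operatorname{Var}_\theta\hat V_{m,l}\le\frac CN\int\psi_m^2\bar f_\theta^2\le C\frac mNV_{m,0}(\theta)^2.$$
A variable $Y$ in the second Wiener chaos satisfies $P(|Y|>t\|Y\|_2)\le Ce^{-ct}$ with absolute constants [9, Chapter 6]. Take $t=cL^2$ and sum over the at most $N^2$ pairs $(m,l)$. ∎

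If $\theta$ and $\theta_0$ both fit the same sample, then, since $L^2\sqrt{m/N}\le L^{-1/2}$,
$$V_{m,0}(\theta)\le2V_{m,0}(\theta_0),\qquad |V_{m,l}(\theta)-V_{m,l}(\theta_0)|\le3L^2\sqrt{m/N}\,V_{m,0}(\theta_0)\tag{7}$$
for all $m,l$ in the above ranges. This condition is deterministic.

## 3. The Constant and the Limit Law

Let
$$S=[a_0,a_1],\qquad a_0=\max\{a(H_{\sup}),0\},\qquad a_1=a(H_{\inf}),\qquad k=a_0/a_1.$$
Write $K,E$ for the complete elliptic integrals of modulus $k$, and $K',E'$ for those of modulus $\sqrt{1-k^2}$. Define a measure on $S$ by
$$\tau(da)=\frac{\beta(a)\,da}{\pi w(a)},\qquad w(a)=\big|(a^2-a_0^2)(a^2-a_1^2)\big|^{1/2},$$
where $\beta$ and the constant $\kappa$ are given by
$$
\begin{aligned}
\text{(F):}&\quad \beta(a)=\frac{a_1}{2K}, &\quad \kappa&=\frac{K'}{4\pi K},\\
\text{(I):}&\quad \beta(a)=a^2-a_1^2\Big(1-\frac EK\Big), &\quad \kappa&=\frac1{8K}.
\end{aligned}\tag{8}
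$$
For a finite measure $\xi$ with compact support in $\mathbb R$, its Green potential in the right half-plane is
$$G^\xi(z)=\int_{a>0}\log\Big|\frac{z+a}{z-a}\Big|\,\xi(da).$$

**Lemma 2.** *The measure $\tau$ is positive and has mass $2\kappa$. Its potential is continuous, and $G^\tau=q$ on $S$.*

*Proof.* The density of $\tau$ is in $L^{3/2}$, so $G^\tau$ is continuous, and $G^\tau(0)=0$. Let $\beta_2\in\{0,1\}$ be the coefficient of $a^2$ in $\beta$. Substituting $a^2$ as the variable and using the Cauchy transform of the arcsine law, we get
$$(G^\tau)'(x)=\mathrm{p.v.}\!\int\frac{2a\,\tau(da)}{a^2-x^2}=\begin{cases}\beta_2+\beta(x)/w(x),&0<x<a_0,\\ \beta_2,&a_0<x<a_1.\end{cases}$$
Thus $G^\tau(a)=\beta_2a+\int_0^{a_0}\beta/w$ on $S$. For $a_0>0$ we have
$$\int_0^{a_0}\frac{dx}w=\frac K{a_1},\quad\int_0^{a_0}\frac{x^2dx}w=a_1(K-E),\quad\int_S\frac{dx}w=\frac{K'}{a_1},\quad\int_S\frac{x^2dx}w=a_1E'.$$
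These give $G^\tau=q$ in both designs, and the mass in design (F).

In design (I), the number $a_1^2(1-E/K)$ is a weighted mean of $x^2$ over $[0,a_0]$, so $\beta\ge0$ on $S$. Legendre's relation $EK'+E'K-KK'=\pi/2$ gives the mass $a_1/(2K)=1/(4K)$.

The case $a_0=0$ occurs only in design (I). Then $K=E=\pi/2$, the density is $a/(\pi\sqrt{1/4-a^2})$, and the mass is $1/(2\pi)$. ∎

Let $\Pi$ be the probability measure $\tau/(2\kappa)$, written in the variable $H=h+\frac14-\frac a2$. In design (I) with $H_{\sup}-H_{\inf}\ge1/4$, its distribution function is a quarter circle:
$$\kappa=\frac1{4\pi},\qquad \Pi\big([H_{\inf},H_{\inf}+x]\big)=\sqrt{1-(1-4x)^2},\quad 0\le x\le\tfrac14.\tag{9}$$

## 4. Approximation by Finite Mixtures

For an even, finitely supported real sequence $d(j)=\int_{-\pi}^\pi e^{ijx}\hat d(x)\,dx$, put
$$\|d\|_*^2=N\int_{-\pi}^\pi\hat d^{\,2}\omega^{-2}.$$

**Lemma 3.** *(i) If $d(j)=\rho_{\theta_0}(j\alpha)-\rho_\theta(j\alpha)$ for $|j|\le N$, then $d_{TV}(P_{\theta_0},P_\theta)\le N^{o(1)}\|d\|_*$.*

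*(ii) Let $1\le M\le2N$, and let $\nabla$ be the unit difference. If $d(j)=0$ for $|j|>2M$ and $|d|+M^3|\nabla^3d|\le A\,b(M)$, then $\|d\|_*\le CA$.*

*Proof.* (i) Let $F(x)=\sum_{j=0}^Nv_je^{ijx}$. Choose a smooth even function $\chi_0$ that is supported in $[-2,2]$ and equals $1$ on $[-1,1]$. Convolution with $(2\pi)^{-1}\sum_j\chi_0(j/N)e^{ijx}$ reproduces $F$, and this kernel is bounded by $CN(1+N|x|)^{-3}$. Also $\omega(x)/\omega(y)\le(1+N|x-y|)^3$, with distances taken on the circle. By the Cauchy–Schwarz inequality,
$$|F(x)|^2\omega(x)\le CN\int|F|^2\omega.\tag{10}$$
Hence the set $|x|<1/(NL)$ carries at most half of the last integral. If $\Sigma_0$ is the covariance matrix under $\theta_0$, then (5) gives $\int|F|^2\omega\le\Lambda\,v^*\Sigma_0v$ with $\Lambda=N^{o(1)}$.

Choose a $\Sigma_0$-orthonormal basis in which the covariance matrix under $\theta$ is diagonal, with entries $1+\gamma_i$. Let $F_i$ be the corresponding polynomials. Applying (10) to their linear combinations gives $\sum_i|F_i|^2\le CN\Lambda/\omega$. Since $\gamma_i=-\int|F_i|^2\hat d$,
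$$\sum_i\gamma_i^2\le\Lambda\sum_i\int|F_i|^2\hat d^{\,2}/\omega\le C\Lambda^2\|d\|_*^2.$$
The Kullback–Leibler divergence is $\frac12\sum(\gamma_i-\log(1+\gamma_i))$. Pinsker's inequality gives $d_{TV}\le2(\sum\gamma_i^2)^{1/2}$ when $\sum\gamma_i^2\le1/4$, and otherwise this bound is trivial.

(ii) Use Parseval's formula and the inequality $(|x|+1/N)^{2s}\le CM^{-2s}(1+M^6|1-e^{ix}|^6)$. ∎

**Lemma 4.** *Let $0<\varepsilon<1/2$ and $J=\lceil\varepsilon L\rceil$. There are $c>0$ and positive measures $\nu_N$ on $[H_{\inf},H_{\sup}]$, with at most $(\kappa+5\varepsilon)L$ atoms, such that $g=g_\mu-g_{\nu_N}$ satisfies*
$$|t^ig^{(i)}(t)|\le N^{-c}(N\alpha)^{-1/2}t^{2h+1/2},\qquad0\le i\le5.\tag{11}$$
*This holds for $t\ge1$ in design (F), and for $1/N\le t\le L^2$ in design (I). In design (F) we also have $\int_0^1t^jg(t)\,dt=0$ for $0\le j<J$.*

*Proof.* Put $\delta=\varepsilon^2$. Let $\mu'$ and $\mu''$ be the restrictions of $\mu$ to $a\ge\delta$ and $a<\delta$. In design (F), $\mu''=0$.

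Recall that Gaussian quadrature replaces a positive measure on an interval by a positive measure on that interval with at most $n$ atoms and the same moments up to degree $2n-1$.

*The measure $\mu'$.* Let $r=\lceil(\kappa+\varepsilon)L\rceil$. Choose positive points $z_1,\dots,z_r\in S$ such that $\xi_N=\frac2L\sum\delta_{z_j}$ converges weakly to $(1+\varepsilon/\kappa)\tau$, and set
$$B(z)=\prod_{j=1}^r\frac{z-z_j}{z+z_j}.$$
Then $B^2=N^{-G^{\xi_N}}$ on $(0,\infty)$. The Green kernel is nonnegative and lower semicontinuous. Hence, by Lemma 2, $\liminf G^{\xi_N}(x_N)\ge(1+\varepsilon/\kappa)q(x)$ whenever $x_N\to x\in S\cap[\delta,\infty)$. By compactness,
$$N^qB^2\le N^{-c}\quad\text{on }S\cap[\delta,\infty).\tag{12}$$

The polynomial $W(a)=\prod_j(a+z_j)^2\prod_{0\le j<J}(2H+j+1)$ is positive on this set. Apply Gaussian quadrature with $r+J+4$ nodes to $N^q\mu'/W$, and multiply the result by $WN^{-q}$. We obtain a positive measure $\nu'$ such that $\zeta=N^q(\mu'-\nu')$ annihilates $F/W$ for every polynomial $F$ of degree at most $\deg W+6$.

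In particular $\zeta$ annihilates $B^2$. So (12) gives
$$\int B^2\,d|\zeta|\le2\int N^qB^2\,d\mu'\le CN^{-c}.$$
Let $p$ be a fixed polynomial of degree at most $6$, and let $z$ be imaginary. Since $B(z)B(-z)=1$, the function $p(a)(1-B(z)^2B(a)^2)/(a+z)$ is also of the form $F/W$. Therefore
$$\int\frac{p(a)}{a+z}\,\zeta(da)=B(z)^2\int\frac{p(a)B(a)^2}{a+z}\,\zeta(da)=O\Big(\frac{N^{-c}}{1+|z|}\Big).$$
The left side is the Laplace transform of $\Gamma_p(v)=\int p(a)e^{-av}\zeta(da)$. By Plancherel's theorem, $\|\Gamma_p\|_{L^2(0,\infty)}\le CN^{-c}$. If $\deg p\le5$, the same bound holds for $\Gamma_p'$, and hence for $\sup_{v\ge0}|\Gamma_p|$.

In both designs $N^{q(a)}=(N\alpha)^{1/2}\alpha^{-a}$, so
$$(N\alpha)^{1/2}t^{i-2h-1/2}g^{(i)}_{\mu'-\nu'}(t)=\Gamma_{p_i}(\log(t/\alpha)).$$
This proves (11) for $\mu'-\nu'$. In design (F), $N^q$ is constant. Thus $\mu'-\nu'$ annihilates $1/(2H+j+1)=\int_0^1t^{j+2H}dt$ for $j<J$.

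*The measure $\mu''$.* It is supported in $[\delta-2,\delta]$. Let $\nu''$ be its Gaussian quadrature with $n''=\lceil2\varepsilon L\rceil$ nodes. The Bernstein ellipse of this interval with parameter $e^\varepsilon$ lies in $-3\le\operatorname{Re}a\le2\delta$. On it, $|p_it^{-a}|\le CN^{2\delta}$ for $1/N\le t\le L^2$. Truncating the Chebyshev series shows that the quadrature error for $p_it^{-a}$ is at most
$$CN^{2\delta}e^{-2\varepsilon n''}\le CN^{-2\delta}.$$
This is (11) for $\mu''-\nu''$. Take $\nu_N=\nu'+\nu''$. ∎

**Theorem 1.** *In both designs, for every $\varepsilon>0$ there are $c>0$ and parameters $\theta_N=(\lambda,\nu_N)\in\Theta$, with at most $(\kappa+\varepsilon)\log N$ components, such that*
$$d_{TV}(P_{\theta_0},P_{\theta_N})\le N^{-c}.$$

*Proof.* Apply Lemma 4 with $\varepsilon/5$, assuming that $\varepsilon$ is small. At $t=1$, (11) gives $\|\nu_N\|\to\|\mu\|$, so $\theta_N\in\Theta$. Put $D=\rho_{\theta_0}-\rho_{\theta_N}$. We shall write $D(j\alpha)=d_0(j)+d_1(|j|)$ for $|j|\le N$, where $d_1(0)=0$ and
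$$\|d_0\|_*\le CN^{-c},\qquad|t^id_1^{(i)}(t)|\le CN^{-c}b(t)\quad(1\le t\le4N,\ i\le3).\tag{13}$$
This suffices. Indeed, a smooth dyadic partition of unity splits $d_1$ on $1\le|j|\le N$ into $O(L)$ sequences, each of which satisfies Lemma 3(ii) with $A=CN^{-c}$. Lemma 3(i) then proves the theorem.

*Design (F).* The vanishing moments and Taylor's formula give
$$\Big|\int_0^1e^{\pm\lambda r}g(r)\,dr\Big|\le C\lambda^J/J!\le N^{-2}.$$
By (1) and (11), the numbers $D(0)$, $D(1)$ and $D'(1)$ are $O(N^{-c-1/2})$. By (3), so are $D''(1)$ and $D'''(1)$.

The function $y=D^{(i)}$ is a bounded solution of $\lambda^2y-y''=\frac12g^{(i+2)}$ on $[1,\infty)$. For $i\le3$ it follows that
$$|y(t)|\le|y(1)|e^{-\lambda(t-1)}+\frac1{4\lambda}\int_1^\infty e^{-\lambda|t-r|}|g^{(i+2)}(r)|\,dr\le CN^{-c-1/2}t^{2h-3/2-i}.$$
So (13) holds with $d_0=D(0)\mathbf 1_{\{0\}}$ and $d_1=D$ on $[1,\infty)$.

*Design (I).* Here $b(t)=(t/N)^{2h+1/2}$. Splitting $D(0)=\frac\lambda2\int_0^\infty e^{-\lambda r}g(r)\,dr$ at $1/N$ and $L^2$ gives $D(0)=O(N^{-c})$. Take
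$$d_0(j)=D(0)\cosh(\lambda j/N)\chi_0(j/N),$$
and use Lemma 3(ii) with $M=N$.

By (2), what remains is $d_1(Nu)=-\frac12g(u)-\frac\lambda2y(u)$, where $y(u)=\int_0^u\sinh(\lambda(u-r))g(r)\,dr$. We have $|g(r)|\le Cr^{2h}$ for $r\le1/N$. Hence, for $1/N\le u\le4$,
$$|y(u)|+u|y'(u)|\le Cu\int_0^u|g|\le CN^{-c}u^{2h+1/2}.$$
The higher derivatives are bounded through $y''=\lambda^2y+\lambda g$. Together with (11), this proves (13). ∎

## 5. The Selected Order and the Fitted Hurst Indices

A lower bound needs a condition on $\mu$, since $\mu$ could itself be a finite mixture. The following one is modelled on the regularity criteria of Stahl and Totik [14, Chapter 4].

**Definition 2.** The measure $\mu$ is *thick* if
$$\lim_{r\downarrow0}r\log\mu([H-r,H+r])=0\quad\text{for almost every }H\in[H_{\inf},H_{\sup}].$$

For example, let $H_i$ list the dyadic points of the interval level by level. An interval of radius $r$ then contains an $H_i$ with $i\le C/r$. So $\mu$ is thick for all square summable weights with $\log\sigma_i=o(i)$, such as $\sigma_i=1/i$. A measure with an almost everywhere positive density is also thick.

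In the next two lemmas, $\theta_N=(\lambda',\nu)\in\Theta$ is any sequence of finite mixtures that satisfies (7). Its $n_N$ atoms have coordinates $x_1,\dots,x_{n_N}$ on the $a$-line. We put
$$B_N(z)=\prod_{x_j>0}\frac{z-x_j}{z+x_j},\qquad a_*=a(1/2).$$

**Lemma 5.** *We have*
$$\int_Sa\,(a-a_*)^2N^{q(a)}B_N(a)^2\,\mu(da)\le N^{o(1)}.$$

*Proof.* Fix a small $\eta>0$. Constants may depend on it.

*Step 1: from moments to derivatives.* Let $e(t)=\rho_{\theta_0}(\alpha t)-\rho_{\theta_N}(\alpha t)$. We claim that
$$|t^ie^{(i)}(t)|\le N^{7\eta}b(t),\qquad N^\eta\le t\le N/4,\quad i=4,6.\tag{14}$$
Let $\Delta_m^4$ be the central fourth difference with step $m$. By (5), (6) and (7),
$$\frac1{m^2}\sum_{i,j=0}^{m-1}\Delta_m^4e(l+i-j)=\frac{V_{m,l}(\theta_0)-V_{m,l}(\theta_N)}{m^2}=O(L^3b(m)).\tag{15}$$

Take $m=\lfloor tN^{-\eta}\rfloor$ and a fixed integer $r\ge7+3/\eta$. Let $F$ be the Taylor polynomial of degree $r-1$ of $y\mapsto e(\lfloor t\rfloor+my)$ at $0$. By (3), on $|y|\le r+3$ the Taylor remainder and its first six derivatives are at most $C(m/t)^r\le N^{-3}\le b(m)$.

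Replace $e$ by this approximation on the left side of (15), with $l=\lfloor t\rfloor+my$. The result is the polynomial $\tilde F(y)=\mathbb E F^{(4)}(y+Y)$, for a random variable $Y$ with $|Y|\le3$. Its values at $y=0,\dots,r$ are $O(L^3b(m))$, and so are its coefficients.

The map $F^{(4)}\mapsto\tilde F$ is triangular, with unit diagonal and bounded entries, so its inverse is bounded. Hence $m^i|e^{(i)}(t)|\le CL^3b(m)$ for $i=4,6$. Since $t/m\le2N^\eta$ and $b(m)\le(t/m)^{1/2}b(t)$, we get (14).

*Step 2: from derivatives to pure powers.* We construct a signed measure $\zeta$ on a fixed bounded part of the $a$-line such that
$$\Big|\int t^{-a}\zeta(da)\Big|\le CN^{7\eta}\quad(N^\eta\le t\le N/4),\qquad\int N^{-a}|\zeta|(da)\le N^\eta.\tag{16}$$
We shall use the following consequence of (5), (6) and (7):
$$\bar f_{\theta_N}(1/m)\le CL\,\alpha^{2h}m^s.\tag{17}$$

In design (I), (17) with $m=1$ gives $g_\nu(1/N)\le CLN^{-2h}$. Since $g_\nu(1)\le R$, Hölder's inequality gives $g_\nu(u)\le CLu^{2h}$ on $[1/N,1]$. With $u=t/N$, two applications of the equation in (3) yield
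$$t^4e^{(4)}(t)=-\tfrac12u^4g^{(4)}_{\mu-\nu}(u)+O(Lu^{2h+2}).$$
Divide by $b(t)=u^{2h+1/2}$ and use (14). This gives (16) with $\zeta=N^ap_4(\mu-\nu)$.

In design (F), fix an integer $J\ge1/\eta$ and put $\gamma=\lambda'^2-\lambda^2$. Iterating (3) gives
$$\rho_{\theta_0}=\tfrac12\sum_{j=1}^J\lambda^{-2j}g_\mu^{(2j)}+\lambda^{-2J}\rho_{\theta_0}^{(2J)}.$$
Using the equation in (3) for both parameters, we obtain
$$2(\lambda'^2e^{(4)}-e^{(6)})=\frac{\lambda'^2}{\lambda^2}g_\mu^{(6)}-g_\nu^{(6)}+\gamma\sum_{j=2}^J\lambda^{-2j}g_\mu^{(2j+4)}+O(t^{-2J-4}).$$
Multiply by $t^4/b(t)=N^{1/2}t^{11/2-2h}$. The remainder becomes $O(1)$, so (14) gives the first part of (16) for
$$\zeta=N^{1/2}\Big[p_6\Big(\frac{\lambda'^2}{\lambda^2}\mu-\nu\Big)+\gamma\sum_{j=2}^J\lambda^{-2j}\,\mathcal T_{2j-2}(p_{2j+4}\mu)\Big].$$
Here $\mathcal T_x$ translates a measure by $x$ along the $a$-line.

Since $a\ge1/2$ on $S$, we have $\int N^{-a}d|\zeta|\le C+CN^{-2h}g_\nu(N)$. With $m=\lfloor N/L^5\rfloor$, (17) gives $g_\nu(m)\le CLm^{2h}$. Hence $g_\nu(N)\le(N/m)^2g_\nu(m)\le CL^{11}N^{2h}$, which proves the second part of (16).

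*Step 3: a test function of the right sign.* For even $i\ge2$, the polynomial $p_i$ has the sign of $2H-1$ on $(0,1)$. The intervals $S,S+2,S+4,\dots$ are disjoint. So on $a>0$ the part of $\zeta$ that comes from $\mu$ has a bounded number of sign changes. They occur only between these intervals, or at translates of $a_*$ in their interiors.

Let $\tilde B$ be a product of factors $(z-x)/(z+x)$, one for each sign change, using midpoints in the gaps. Choose its overall sign to agree with this part of $\zeta$. There are finitely many possibilities for $\tilde B$, and $|\tilde B(a)|\ge c|a-a_*|$ on $S$.

Put $B=\tilde BB_N^2$ and
$$\Phi(v)=\frac1{2\pi}\int_{\mathbb R}e^{ivy}\frac{B(iy)}{(1+iy)^3}\,dy.$$
Since $|B|\le1$ in the right half-plane, $\Phi$ vanishes for $v\le0$, satisfies $|\Phi|,|\Phi'|\le1$, and has Laplace transform $B(z)/(1+z)^3$. Let $v_1=\log(N^{1-\eta}/4)$. Integrating by parts, on $[v_1,\infty)$ if $a>0$ and on $[0,v_1]$ if $a\le0$, gives
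$$\Big|\int_0^{v_1}\Phi'(v)e^{-av}dv-\mathbf 1_{a>0}\frac{aB(a)}{(1+a)^3}\Big|\le2e^{-av_1}.$$
Integrate against $N^{-\eta a}\zeta(da)$, and use (16) with $t=N^\eta e^v$:
$$\Big|\int_{a>0}\frac{aB(a)}{(1+a)^3}N^{-\eta a}\zeta(da)\Big|\le CLN^{7\eta}.$$

The measure $\nu$ contributes nothing, because $B_N$ vanishes at its positive atoms. All other contributions are nonnegative, so we may keep only the one from $S$. There $a\le5/2$ and $|p_4|,|p_6|\ge c|a-a_*|$. Thus the integral in the statement is at most $N^{10\eta}$, and $\eta$ was arbitrary. ∎

**Lemma 6.** *If $\mu$ is thick, then $\liminf n_N/L\ge\kappa$. If in addition $n_N/L\to\kappa$, then $\xi_N=\frac2L\sum_j\delta_{x_j}$ converges weakly to $\tau$.*

*Proof.* It is enough to consider a subsequence on which $n_N=O(L)$ and $\xi_N\to\xi$ weakly. The Green kernel, extended by zero to $a\le0$, is a continuous function of $a$ with values in $L^1(S)$. Hence $G^{\xi_N}\to G^\xi$ in $L^1(S)$.

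We first show that $G^\xi\ge q$ almost everywhere on $S$. Otherwise there are $c,c_1>0$ and a compact interval $I\subset S\setminus\{0,a_*\}$ such that
$$A_N=\{a\in I:G^{\xi_N}(a)<q(a)-2c\}=\{a\in I:N^{q(a)}B_N(a)^2>N^{2c}\}$$
has Lebesgue measure at least $c_1$.

The derivative of $G^{\xi_N}-q$ is rational of degree at most $2n_N$. So $A_N$ is a union of $O(L)$ intervals. For $r=c_2/L$ with $c_2$ small, the points $a$ with $[a-r,a+r]\subset A_N$ therefore have measure at least $c_1/2$.

By thickness, $L^{-1}\log\mu([a-r,a+r])\to0$ in Lebesgue measure on $I$. So one of these intervals has $\mu$-mass at least $N^{-c}$. The integral in Lemma 5 is then at least a constant times $N^c$, a contradiction.

Since $\tau$ is absolutely continuous, $G^\xi\ge G^\tau$ holds $\tau$-almost everywhere. The Maria–Frostman domination principle [2, Section 5.1] states that a nonnegative superharmonic function which dominates a finite-valued potential $G^\tau$ at $\tau$-almost every point dominates it everywhere. Thus $G^\xi(x+iy)\ge G^\tau(x+iy)$ for all $x>0$. Dividing by $x$ and letting $x\downarrow0$ gives
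$$\int_{a>0}\frac{2a}{a^2+y^2}\,\xi(da)\ge\int\frac{2a}{a^2+y^2}\,\tau(da),\qquad y\ne0.\tag{18}$$
Integration over $y\in\mathbb R$ yields $\xi((0,\infty))\ge2\kappa$. This proves the first claim.

If $n_N/L\to\kappa$, then $\xi$ has total mass $2\kappa$. So it is concentrated on $(0,\infty)$, and equality holds in (18). Uniqueness of the Stieltjes transform gives $\xi=\tau$. ∎

We can now prove the main result.

**Theorem 2.** *Let $\mu$ be thick, and let $\kappa$ and $\Pi$ be as in Section 3. The following statements hold in both designs.*

*(i) For every $\varepsilon\in(0,\kappa)$,*
$$\inf_{\theta\in\Theta_n}d_{TV}(P_{\theta_0},P_\theta)\longrightarrow\begin{cases}1&\text{if }1\le n\le(\kappa-\varepsilon)\log N,\\0&\text{if }n\ge(\kappa+\varepsilon)\log N.\end{cases}$$

*(ii) In $P_{\theta_0}$-probability,*
$$\frac{\hat n}{\log N}\longrightarrow\kappa,\qquad\frac1{\hat n}\sum_{j=1}^{\hat n}\delta_{\hat H_j}\Longrightarrow\Pi.$$

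*(iii) Let $\theta_N\in\Theta$ have $(\kappa+o(1))\log N$ components, and suppose that $\limsup d_{TV}(P_{\theta_0},P_{\theta_N})<1$. Then the empirical distribution of its Hurst indices converges weakly to $\Pi$.*

*Proof.* (ii) By Theorem 1 and a diagonal argument, there are $\theta_N^*\in\Theta$ with at most $(\kappa+o(1))L$ components and $d_{TV}(P_{\theta_0},P_{\theta_N^*})\to0$. By Lemma 1, the event $\Omega_N$ that both $\theta_0$ and $\theta_N^*$ fit has $P_{\theta_0}$-probability tending to $1$.

On $\Omega_N$ we have $\hat n\le(\kappa+o(1))L$, and $\hat\theta_N$ satisfies (7). Lemma 6 gives both limits along every sequence of samples chosen from the sets $\Omega_N$. Hence they hold in probability.

(i) The second case is Theorem 1. In the first case, the event $\{\hat n\le n\}$ has $P_\theta$-probability tending to $1$ uniformly on $\Theta_n$, by Lemma 1. Its $P_{\theta_0}$-probability tends to $0$, by (ii).

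(iii) By Lemma 1 and the assumption, for large $N$ there is a sample that both $\theta_0$ and $\theta_N$ fit. So (7) holds and Lemma 6 applies. ∎

**Remark 1.** The law $\Pi$ depends only on the design and on $H_{\inf},H_{\sup}$. A cluster of fitted Hurst indices therefore does not indicate that the true mixture has large weight there. By (iii), this holds for every adequate model of asymptotically minimal size, however it is found.

**Remark 2.** Truncating the series, which is how the finite model is introduced in [11], can need far more components. In design (F) with $\sigma_i=1/i$, truncation after $n$ terms lowers $V_{1,0}$ by at least $c/n$. By (7), the total variation distance tends to $1$ whenever $n=o(\sqrt N/\log^2N)$.

## 6. Numerical Values

Table 1 evaluates (8). The third row is the range of Hurst indices used in the simulations of [11].

| $[H_{\inf},H_{\sup}]$ | $k$ in (F) | $\kappa$ in (F) | $k$ in (I) | $\kappa$ in (I) |
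|---|---|---|---|---|
| $[0.5,0.6]$ | $5/7$ | $0.079$ | $3/5$ | $0.071$ |
| $[0.1,0.3]$ | $9/13$ | $0.081$ | $1/5$ | $0.079$ |
| $[0.3,0.7]$ | $5/13$ | $0.117$ | $0$ | $0.080$ |
| $[0.1,0.9]$ | $5/21$ | $0.142$ | $0$ | $0.080$ |

*Table 1. The constant $\kappa$ for four Hurst intervals.*

By Theorem 2, the sample size at which $n$ components stop being sufficient is $\exp((1+o(1))n/\kappa)$. For the third row, the base $e^{1/\kappa}$ is about $5{,}300$ with a fixed step, and it is $e^{4\pi}\approx287{,}000$ on $[0,1]$. These are first-order asymptotics. We have not determined the $o(\log N)$ correction to the number of components, which can matter at practical sample sizes.
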